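\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,tcolorbox,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem{assumption}{A\!\!}
\theoremstyle{definition}
\newtheorem{Exa}{Example}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\Y}{\mathsf{Y}}
\newcommand{\J}{\mathsf{J}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\Proj}{\mathsf{Proj}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\title{Learning Graph Topology with Multistable Functional Priors via Order-Preserving Bilevel Optimization}
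\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph learning with functional priors leads to bilevel programs whose lower level is an equilibrium system on the unknown graph. Two-timescale gradient descent (TTGD) is known to reach stationarity at rate $O(1/K)$ when this system is strongly monotone. The case of multiple equilibria, which arises for gene regulatory networks, was left open. We obtain the $O(1/K)$ rate for a strictly larger class of problems, in which the lower level preserves a cone order and the upper level favors larger states. The system may have many equilibria and degenerate bifurcations, and the hyper-objective may be discontinuous. Our algorithm is a safeguarded TTGD with one slack variable and no matrix inversion. It always reaches stationarity for an arbitrarily small perturbation of the lower level, and it does so for the exact hyper-objective under a constraint qualification. For the gene regulatory prior on $N$ nodes, we show that the qualification fails exactly when the total edge weight lies in an explicit set of at most $2N-3$ numbers. Away from this set the complexity is polynomial in $N$, for all data and all initial graphs.
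\end{abstract}

\section{Introduction}
When a network is inferred from few observations, the estimate depends heavily on the prior. Zhang, Liu, Wai, and So \cite{src} recently proposed \emph{functional priors}, which score a candidate graph by the equilibrium that it induces. Their two examples reward the welfare of a network game and the number of active genes in a regulatory network. Both lead to bilevel programs. The main theorem of \cite{src} shows that a two-timescale gradient descent (TTGD) algorithm, adapted from \cite{hong}, drives the squared gradient residual of the hyper-objective to zero at rate $O(1/K)$.

That theorem requires a strongly monotone lower level, and hence a unique equilibrium. A gene regulatory network always has the equilibrium in which every gene is silent, so uniqueness fails whenever the prior has something to reward. Moreover, active equilibria appear and disappear as the graph varies, which makes the hyper-objective discontinuous. A convergence theory for multiple equilibria is the first open problem listed in \cite{src}.

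Existing results on bilevel optimization do not settle this problem. For strongly convex or contractive lower levels, implicit differentiation is well understood \cite{grazzi,ji,chenji}. The works \cite{chenxu,masiha} allow nonunique solutions under Polyak--{\L}ojasiewicz conditions, which make the hyper-objective continuous. The work \cite{bolte} allows several isolated solutions under a parametric Morse condition, which excludes bifurcations. The work \cite{yang} obtains Clarke stationarity when the hyper-objective is locally Lipschitz and the lower level is solved globally. Two recent approaches admit degenerate solutions by changing the target. The work \cite{jiang} optimizes a Gaussian smoothing of the hyper-objective, and the work \cite{probe} proves an $O(K^{-2/5})$ rate for a regularized hypergradient at a lower-level second-order stationary point. In all of these nonunique settings the lower level is a minimization problem, whereas dynamics on a directed graph need not have a potential.

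This paper uses a different structure: in the regulatory model of \cite{src}, raising one expression level never lowers another. For such systems we prove the following alternative. At any graph, either the best equilibrium is stable with a prescribed margin and the hyper-objective is locally smooth, or a small uniform input raises the equilibrium so much that the objective drops by a fixed amount. The second event can occur only a bounded number of times. Our contributions are the following.
\begin{itemize}[leftmargin=*]
\item We design a safeguarded TTGD algorithm and prove an $O(1/K)$ rate without uniqueness, nondegeneracy, or continuity of the equilibrium (Theorem~\ref{thm}). The constants are explicit, and the work per iteration does not grow with $K$.
\item We show that the new assumptions cover the setting of \cite[Theorem 1]{src} and, more generally, contractions in any norm (Proposition~\ref{prop:contr}). This also closes a gap in the application of that theorem to network games.
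\item We verify the assumptions for the gene regulatory prior and determine exactly when the constraint qualification holds (Propositions~\ref{prop:gene} and~\ref{prop:margin}). To our knowledge, the resulting Corollary~\ref{cor} is the first stationarity guarantee for its hyper-objective.
\item We show that the original TTGD can converge to a nonstationary graph for this prior, and that no algorithm can attain the exact guarantee on the whole class without a qualification (Section~\ref{sec:ex}).
\end{itemize}

Several of our tools are classical. Iterating an order-preserving map from above is the usual way to find its greatest fixed point \cite{tarski,milgrom}. Our stability test is a finite version of the M-matrix criterion \cite{berman}. A penalized slack variable that eventually vanishes is the idea of the elastic mode in nonlinear programming \cite{anitescu}. The adjoint iteration and its warm start follow \cite{grazzi,ji}. The reduction of contractions to order-preserving maps uses formal balls \cite{edalat}.

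\vspace{.1cm}
\noindent\textbf{Notation.} We write $|\cdot|$ for the Euclidean or Frobenius norm, $\Proj$ for the Euclidean projection, and $\J_y,\J_S,\J_x$ for partial Jacobians. A superscript on a map denotes iteration, and scalar functions act on vectors entrywise.

\section{Preliminaries}
\noindent\textbf{Functional Priors.} Let $\cS$ be a set of admissible graph matrices, and put $\Y(y;S):=y-\F(y;S)$. The problem of \cite{src} is
\begin{equation}\tag{GLFP}\label{glfp}
\min_{S\in\cS}\ \ell(S),\qquad \ell(S):=\min\{\Phi(S;y):\ y\in\cY,\ \Y(y;S)=0\}.
\end{equation}
We call $\ell$ \emph{smooth at} $S$ if it agrees with a $C^1$ function on a neighborhood of $S$ in $\cS$. At such a point, for closed convex $\cS$, set
\[
\G_\gamma(S):=\gamma^{-2}\,|S-\Proj_\cS(S-\gamma\nabla\ell(S))|^2 .
\]
This does not depend on the choice of the $C^1$ function. At all other points we set $\G_\gamma(S):=+\infty$. A bound on $\G_\gamma(S)$ therefore asserts both smoothness and approximate stationarity.

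Assumptions H1--H5 of \cite{src} require that $\cS$ be convex and compact, that $\Phi$ and $\Y$ be smooth, that $\F(\cdot;S)$ map $\cY$ into itself, and that $\Y(\cdot;S)$ be $(1-\mu)$-strongly monotone and $(1+\mu)$-Lipschitz in the Euclidean norm for some $\mu\in(0,1)$. As in the examples there, $\cY$ is understood to be closed and convex with nonempty interior. The conclusion of \cite[Theorem 1]{src} is $\min_{k\le K}\G_\gamma(S^k)=O(1/K)$.

\vspace{.1cm}
\noindent\textbf{Ordered Spaces.} Let $\cK$ be a closed convex pointed cone in the state space, and fix $e\in\operatorname{int}\cK$. The main example is $\cK=\RR^N_+$ with $e=\one$. We write $y\preceq y'$ if $y'-y\in\cK$, and $\cK^*$ for the dual cone. Each $p\in\operatorname{int}\cK$ defines the norm
\[
\|d\|_p:=\min\{r\ge0:\ -rp\preceq d\preceq rp\}.
\]
We abbreviate $\|\cdot\|:=\|\cdot\|_e$. Its dual norm satisfies $\|\xi\|_*=\langle\xi,e\rangle$ for $\xi\in\cK^*$. A matrix $A$ is \emph{positive} if $A\cK\subseteq\cK$. In that case $Ap\preceq qp$ implies $\|A\|_p\le q$ for the operator norm.

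Since $\cK$ is pointed, some linear functional dominates $\|\cdot\|$ on $\cK$. Hence the monotone sequences in a compact set have uniformly bounded length $\sum_j\|y_j-y_{j+1}\|$, and they converge.

\section{Problem Formulation}
We work on a compact state set $\cZ$ in place of $\cY$, and we add a uniform input $t\in[0,1]$ to the lower level. For $x=(S,t)\in\cX:=\cS\times[0,1]$, define
\[
\F_x(y):=\F(y;S)+te,\qquad \ell_t(S):=\min\{\Phi(S;y):\ y\in\cZ,\ y=\F_x(y)\}.
\]
Thus $\ell_0=\ell$. We write $\G_\gamma(S;t)$ for the stationarity measure of $\ell_t$. Charging a price $\rho>0$ for the input gives the objective
\begin{equation}\label{elastic}
\cL(x):=\ell_t(S)+\rho t,\qquad x\in\cX .
\end{equation}
The slack does not smooth the problem, and $\cL$ is in general discontinuous.

\subsection{Case Study 1: Network Games}
The linear-quadratic game of \cite{src} has $\cY=\RR_+^N$ and
\begin{equation}\tag{GL-NG}\label{ng}
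\F(y;S)=Sf(y)+b,\qquad \cS=\{S\ge0:\ \operatorname{diag}(S)=0,\ S\one=c\one\}.
\end{equation}
Here $b>0$, the smooth function $f$ is nonnegative on $\RR_+$ with $c\sup_{\RR_+}|f'|<1$, and $\Phi$ is a quadratic in $S$ minus a multiple of $\one^\top y$.

The verification of strong monotonicity in \cite[Proposition 1]{src} uses $\|S\|_2\le\|S\|_\infty$, which can fail for directed graphs. Take $f(y)=y$, $S_{12}=c$, and $S_{i1}=c$ for $i\ge2$. For $d=(\sqrt{N-1},1,\dots,1)$ we get
\[
d^\top(I-S)d\le(N-1)(2-c\sqrt{N-1}).
\]
This is negative for the values $(N,c)=(50,0.95)$ used in \cite{src}. So this case study also needs a theorem beyond strong monotonicity.

\subsection{Case Study 2: Network Dynamics}
Let $h(y):=y^2/(1+y^2)$ and $N\ge2$. For data matrices $X,P$ and parameters $a,\beta,\lambda,\sigma>0$, the gene regulatory problem of \cite{src} is given by
\begin{equation}\tag{GL-GENE}\label{gene}
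\begin{gathered}
\F(y;S)=Sh(y),\qquad \cS=\{S\ge0:\ \operatorname{diag}(S)=0,\ \one^\top S\one=a\},\\
\Phi(S;y)=|SX+P|^2+\beta|S|^2-\lambda\sum_{i=1}^N\frac1{1+\exp(-\sigma y_i)} .
\end{gathered}
\end{equation}
All equilibria lie in $[0,a]^N$, and the slack $t$ is a basal expression rate.

For every $a\ge4$, the function $\ell$ is discontinuous. Indeed, a single edge supports only $y=0$, a two-cycle with equal weights supports a nonzero equilibrium, and every nonzero equilibrium has $\|y\|_\infty\ge1/a$ because $h(y)\le y^2$.

\section{Safeguarded TTGD Algorithm}
TTGD tracks one equilibrium and differentiates through it. We add two safeguards. A sweep from the greatest state $u\in\cZ$ detects equilibria above the tracked one. A stability test then decides whether to differentiate or to raise the slack. With an adjoint vector $v$, the search direction is
\[
g(x,y,v):=\big(\nabla_S\Phi(S;y)-\J_S\F(y;S)^\top v,\ \ \rho-\langle v,e\rangle\big).
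\]

\begin{tcolorbox}
\underline{\emph{Safeguarded TTGD}}: Start from $x^0=(S^0,0)$ with any $S^0\in\cS$, and from $y^0=u$, $v^0=0$. For $k\ge0$:
\begin{enumerate}[leftmargin=*]
\item \emph{Sweep.} Let $z$ be the first of the points $\F_{x^k}^j(u)$, $j\ge0$, with $\|z-\F_{x^k}(z)\|\le\eta$. Put $A=\J_y\F(z;S^k)$ and test whether
\begin{equation}\label{test}
\textstyle\sum_{j=0}^{\tau}A^je\preceq\kappa e .
\end{equation}
\item \emph{Slack step.} If \eqref{test} fails, set $x^{k+1}=(S^k,t^k+3\eta)$ and keep $y^k,v^k$.
\item \emph{Gradient step.} If \eqref{test} holds, put $p=\sum_{j<\tau}A^je$. Let $\hat y=y^k$ if $\|y^k-z\|_p\le8\eta$, and $\hat y=z$ otherwise. Set $y^{k+1}=\F_{x^k}^\tau(\hat y)$. Obtain $v^{k+1}$ from $v^k$ by $\tau$ applications of
\[
v\mapsto\J_y\F(y^{k+1};S^k)^\top v-\nabla_y\Phi(S^k;y^{k+1}),
\]
and set $x^{k+1}=\Proj_\cX\big(x^k-\gamma\,g(x^k,y^{k+1},v^{k+1})\big)$.
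\end{enumerate}
\end{tcolorbox}

\begin{Remark}\label{rem:cost}
Let $B$ bound the length of decreasing sequences in $\cZ$. Under the assumptions below the sweep is decreasing, so it uses at most $B/\eta+1$ evaluations of $\F$. An iteration thus costs $O(B/\eta+\tau)$ evaluations and Jacobian-vector products, and at most one projection. No matrix is inverted, and the cost is independent of $K$.
\end{Remark}

\subsection{Convergence Analysis}
We make the following assumptions.

\begin{assumption}\label{a1}
The sets $\cS$ and $\cZ$ are convex and compact. The maps $\Phi$ and $\F$ have Lipschitz first derivatives on a neighborhood of $\cS\times\cZ$.
\end{assumption}
\begin{assumption}\label{a2}
The set $\cZ$ has a greatest element $u$, and $\F_x(\cZ)\subseteq\cZ$ for all $x\in\cX$.
\end{assumption}
\begin{assumption}\label{a3}
On $\cS\times\cZ$, the matrix $\J_y\F$ is positive and $-\nabla_y\Phi\in\cK^*$.
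\end{assumption}
\begin{assumption}\label{a4}
There is $\chi\ge1$ such that, for all $S\in\cS$ and all $y\preceq y'$ in $\cZ$ with $\F(y';S)\preceq y'$,
\[
\|y'-y\|\le\chi\big(\Phi(S;y)-\Phi(S;y')+\|\Y(y';S)-\Y(y;S)\|\big).
\]
\end{assumption}

By A\ref{a3}, $\F_x$ preserves the order and $\Phi$ is nonincreasing in $y$. Assumption A\ref{a4} says that the objective registers a move to a higher equilibrium. It holds, for example, if $\cK=\RR^N_+$ and all partial derivatives $\partial\Phi/\partial y_i$ are negative. None of the assumptions limits the number of equilibria or requires $\J_y\Y$ to be invertible.

Let $L\ge1$ bound the norms and the Lipschitz constants of $\nabla_S\Phi$, $\nabla_y\Phi$, $\J_x\F_x$ and $\J_y\F_x$ on $\cX\times\cZ$. Here derivatives carry the norms induced by $|\cdot|$ and $\|\cdot\|$, and distance is $|x-x'|+\|y-y'\|$. Let $D$ be the diameter of $\cS$, and let $\Delta:=1+\max\Phi-\min\Phi$ over $\cS\times\cZ$. Finally, define the \emph{qualification margin}
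\begin{equation}\label{margin}
\nu:=\min_{S,y,\xi}\ \max\Big\{\|\Y(y;S)\|,\ \ \|\J_y\Y(y;S)^\top\xi\|_*,\ \ \max_{S'\in\cS}\langle\xi,\J_S\F(y;S)[S'-S]\rangle\Big\},
\end{equation}
where $S\in\cS$, $y\in\cZ$, and $\xi\in\cK^*$ with $\langle\xi,e\rangle=1$. The condition $\nu>0$ is the dual form of Robinson's constraint qualification \cite{robinson} for the system $y\preceq\F(y;S)$, $S\in\cS$, imposed at equilibria. It allows singular equilibria, provided that some feasible change of $S$ excites each critical mode $\xi$.

\begin{Theorem}\label{thm}
Suppose that A\ref{a1}--A\ref{a4} hold. Choose any $\rho\ge4\Delta$ and set
\begin{gather*}
\kappa=5\chi\rho,\qquad M=1+4\kappa L,\qquad \eta=\frac1{36L\kappa^2},\\
\tau=\lceil2\kappa^2+4\kappa\log(5\kappa LM)\rceil,\qquad 0<\gamma\le\frac1{8LM^3}.
\end{gather*}
Then the following hold for all $K\ge16\Delta/\gamma$.
\begin{enumerate}[label=(\alph*)]
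\item We have $t^k\le\Delta/\rho$ for all $k$, and $\min_{k<K}\G_\gamma(S^k;t^k)\le16\Delta/(\gamma K)$.
\item If $\nu>0$ and $\rho\ge(\Delta+6L(1+D))/\nu$, then the exact hyper-objective $\ell$ satisfies
\[
\min_{k<K}\G_\gamma(S^k)\le\frac{16\Delta}{\gamma K}.
\]
All but at most $8\Delta/\gamma$ iterations are gradient steps with $t^k=0$. At every accumulation point $S^\star$ of $\{S^k\}$, the function $\ell$ is smooth, $\G_\gamma(S^\star)=0$, and the spectral radius of $\J_y\F$ at the greatest equilibrium is at most $1-1/(4\kappa)$.
\end{enumerate}
\end{Theorem}

\emph{Proof sketch.} We use $\cL$ as a potential. If \eqref{test} fails, the extra input is amplified by a factor of order $\kappa$, and the gain in $\Phi$ exceeds its price. If \eqref{test} holds, the greatest equilibrium lies on a stable branch whose size and smoothness depend only on $\kappa$ and $L$. A gradient step descends along this branch. A higher branch may appear during the step, but this lowers $\cL$ by a fixed amount, which pays for the lost warm start. Finally, a nearly stationary point with positive slack has an adjoint of size about $\rho$, and normalizing it contradicts \eqref{margin}. The complete proof is in Appendix~\ref{app:thm}. \hfill$\square$

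Part (a) needs no qualification. For $\delta\le1/4$ and $\epsilon\le1$, the choice $\rho=\Delta/\delta$ with the largest allowed $\gamma$ gives $t^k\le\delta$ and $\G_\gamma(S^k;t^k)\le\epsilon$ within $O(\Delta^4L^4\chi^3\delta^{-3}\epsilon^{-1})$ iterations.

\vspace{.1cm}
\noindent\textbf{Network Games.} Contractions need not preserve any order, but they do so after one coordinate is added.

\begin{Prop}\label{prop:contr}
Let $\cS$ be convex and compact, and let $\cY$ be closed and convex with nonempty interior. Let $\Phi$ and $\F$ be smooth, and let each $\F(\cdot;S)$ be a $q$-contraction of $\cY$ into itself in one fixed norm, with $q<1$. Then there is a problem with states in $\RR^{N+1}$ and the same hyper-objective $\ell$ that satisfies A\ref{a1}--A\ref{a4} with $\chi=1/(1-q)$ and $\nu\ge1-q$.
\end{Prop}

Under H1--H5 of \cite{src}, take $\alpha=(1-\mu)/(1+\mu)^2$. The map $y-\alpha\Y(y;S)$ sends $\cY$ into itself, has the same fixed points as $\F$, and is a Euclidean contraction with $q^2=1-(1-\mu)^2/(1+\mu)^2$. Hence \emph{Theorem~\ref{thm}(b) applies to every problem covered by \cite[Theorem 1]{src}}, with no monotonicity required of $\Phi$. It also applies to \eqref{ng} for all $N$, since that map is a contraction in $\|\cdot\|_\infty$.

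\vspace{.1cm}
\noindent\textbf{Network Dynamics.} The gene regulatory problem satisfies the assumptions directly.

\begin{Prop}\label{prop:gene}
Problem \eqref{gene} satisfies A\ref{a1}--A\ref{a4} with $\cK=\RR_+^N$, $e=\one$, $\cZ=[0,a+1]^N$, and $\chi=(a+2)(1+a/\omega)$, where $\omega=\lambda\sigma\exp(-3\sigma)/4$.
\end{Prop}

Both propositions are proved in Appendix~\ref{app:props}.

\section{Structural Interpretation of the Margin}
It remains to decide when $\nu>0$ for \eqref{gene}. The margin depends only on $N$ and $a$. We find that it can vanish on two kinds of graphs: balanced graphs whose active genes all have level $1$, and bidirected stars. To describe the stars, define for $r\in(0,\sqrt3)$
\[
\mathsf a(r):=\frac{2r(3+r^2)}{3-r^2},\qquad \mathsf n(r):=\frac{2r^3(1+r^2)^{1/2}}{(3-r^2)^{3/2}} .
\]
Both functions increase from $0$ to $\infty$. Let $r_n$ solve $\mathsf n(r_n)=n$, and put $a_n:=\mathsf a(r_n)$. Then $r_1=1$, $a_1=4$, and $a_2\approx5.7$. The set of exceptional total weights is
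\[
\cE_N:=\{4,6,\dots,2N\}\cup\{a_2,\dots,a_{N-1}\}.
\]

\begin{Prop}\label{prop:margin}
For \eqref{gene}, we have $\nu=0$ if and only if $a\in\cE_N$. There is an absolute constant $c_0$ such that
\[
\nu\ge(N+a)^{-c_0}\min\{1,\dist(a,\cE_N)\}^2 .
\]
Moreover, $a_n\le\min\{2n+2,\,4n^{2/3}\}$. In particular, $\cE_N\subset[4,2N]$.
\end{Prop}

The proof is in Appendix~\ref{app:margin}. The constants $L,D,\Delta,\chi$ and $B\le N(a+1)$ are bounded by a polynomial in
\[
\Pi:=N+a+\beta+\lambda+(\lambda\sigma)^{-1}+\exp(\sigma)+|X|+|P|,
\]
and $\Proj_\cS$ is a projection onto a simplex. Theorem~\ref{thm}, Remark~\ref{rem:cost}, and Propositions~\ref{prop:gene} and~\ref{prop:margin} therefore give the following.

\begin{Corollary}\label{cor}
Consider \eqref{gene} with arbitrary data and an arbitrary initial graph, and let $\epsilon,\delta\in(0,1]$. With parameters independent of $\epsilon$, safeguarded TTGD uses $\mathrm{poly}(\Pi,1/\delta)/\epsilon$ elementary real operations to produce an iterate such that
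\begin{enumerate}[label=(\alph*)]
\item $t^k\le\delta$ and $\G_\gamma(S^k;t^k)\le\epsilon$, for every $a>0$;
\item $t^k=0$ and $\G_\gamma(S^k)\le\epsilon$, whenever $\dist(a,\cE_N)\ge\delta$.
\end{enumerate}
\end{Corollary}

The DREAM4 experiment of \cite{src} has $(N,a)=(100,240)$, so (b) applies with $\delta=1$. The DREAM5 experiment has $(N,a)=(4511,3500)$. This even weight is exceptional, so only (a) applies. With $a=3501$ instead, (b) applies with $\delta=1$.

\section{Examples}\label{sec:ex}
The first example shows that the algorithm of \cite{src} has to be modified.

\begin{Exa}
In \eqref{gene}, take $N=3$, $\sigma=1$, and $a=5\notin\cE_3$. Let $S^\circ_{12}=S^\circ_{21}=5/2$, $X=I$, and $P=-(1+\beta)S^\circ$. Then $\nabla_S\Phi=2(1+\beta)(S-S^\circ)$. Start the original TTGD at the single edge $S^0_{12}=5$ and at its only equilibrium $y^0=0$. Then $y^k=0$ for all $k$, and the implicit part of the gradient vanishes. Hence $S^k\to S^\circ$ for every $\gamma<1/(1+\beta)$.

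The greatest equilibrium at $S^\circ$ is $\bar y=(2,2,0)$, where $\J_y\F$ has spectral radius $2/5$. By the implicit function theorem and the argument for (S4) in Appendix~\ref{app:thm}, $\ell$ is smooth at $S^\circ$. Its gradient is $-v\,h(\bar y)^\top$, where
\[
v_1=v_2=\frac{5\lambda\exp(-2)}{3(1+\exp(-2))^2}<\frac\lambda4=v_3 .
\]
Moving weight from $S_{21}$ to $S_{31}$ is thus a feasible descent direction, and $\G_\gamma(S^k)\to\G_\gamma(S^\circ)>0$.
\end{Exa}

The second example shows that the slack cannot be removed in general when $\nu=0$.

\begin{Exa}
Let $\cS=\cZ=[-1,1]$, $\cK=\RR_+$, $e=1/3$, $\Phi=-y$, and $\F(y;s)=y-(y^3+s^2)/3$. Assumptions A\ref{a1}--A\ref{a4} hold with $\chi=3$, and $\ell(s)=|s|^{2/3}$. For $\gamma\le1$ we have $\G_\gamma(s)\ge4/9$ on all of $\cS$. Hence no algorithm attains the conclusion of Theorem~\ref{thm}(b).
\end{Exa}

\section{Conclusions}
The $O(1/K)$ guarantee for graph learning with functional priors extends from strongly monotone lower levels to order-preserving ones with multiple equilibria. This covers the exact gene regulatory problem for all but finitely many total weights. Our constants are conservative. In the contractive case they depend on the condition number less favorably than those of specialized methods, and we have not tested the algorithm numerically. Multistable networks with inhibitory edges, which are also outside the model of \cite{src}, remain open.

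\appendices

\section{Proof of Proposition~\ref{prop:margin}}\label{app:margin}
\subsection{Lower Bound on the Margin}
Put $Q=N+a\ge2$, and suppose that $\nu\le\varepsilon^2$ for some $\varepsilon>0$. It suffices to show that, for a large absolute constant $c_1$,
\begin{equation}\label{goal}
\varepsilon\le Q^{-c_1}\quad\Longrightarrow\quad\dist(a,\cE_N)\le Q^{c_1}\varepsilon .
\end{equation}
In this proof, $\alpha\approx\alpha'$ means $|\alpha-\alpha'|\le Q^{O(1)}\varepsilon$. A number is \emph{moderate} if it lies in $[Q^{-O(1)},Q^{O(1)}]$. All implied constants are absolute and independent of $c_1$. Approximate equalities may be summed over nodes, and multiplied or divided by moderate numbers. For $c_1$ large, a number that is approximately equal to a moderate one is moderate. We use these rules a fixed number of times.

Let $(S,y,\xi)$ attain \eqref{margin}, so that $\xi\ge0$ and $\one^\top\xi=1$. Write $h_j=h(y_j)$, $h_j'=h'(y_j)$, and $m=\max_{i\ne j}\xi_ih_j\le1$. The three terms in \eqref{margin} give
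\begin{equation}\label{res}
\max_i\Big|y_i-\sum_jS_{ij}h_j\Big|\le\varepsilon^2,\quad
\sum_j\Big|\xi_j-h_j'\sum_iS_{ij}\xi_i\Big|\le\varepsilon^2,\quad
\sum_{i\ne j}S_{ij}(m-\xi_ih_j)\le\varepsilon^2 .
\end{equation}
Since $h'\le2\sqrt h$, we have $\xi_ih_j'\le2\sqrt m$ for $i\ne j$. The second inequality then gives $1/2\le2a\sqrt m$. Hence $a$ and $m$ are moderate.

\vspace{.1cm}
\noindent\textbf{Active nodes.} Call a pair $(i,j)$ with $i\neq j$ \emph{tight} if $\xi_ih_j\ge m-\varepsilon$. A tight pair exists. By the third inequality in \eqref{res}, the other pairs carry total weight at most $\varepsilon$.

For a tight pair, $\xi_i\ge m/2$ and $y_j\ge h_j\ge m/2$. A node $j$ that is not the first entry of a tight pair has $y_j\le2\varepsilon$. A node $i$ that is not the second entry of a tight pair has $\xi_i\le2\varepsilon$, because $h'\le1$. So the first entries and the second entries of tight pairs form the same set $V_0$. Write $|V_0|=n+1$, where $1\le n\le N-1$.

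Let $R_i$ and $C_i$ be the row and column sums of $S$. Outside $V_0$ we have $R_i,C_i,y_i\approx0$. For $i\in V_0$, the numbers $\xi_i,y_i,h_i$ are moderate, and \eqref{res} gives $\xi_iy_i\approx mR_i$ and $\xi_ih_i\approx mh_i'C_i$. Since $yh'(y)/h(y)=2/(1+y^2)$, we obtain
\begin{equation}\label{balance}
R_i\approx\frac{2C_i}{1+y_i^2},\qquad i\in V_0 .
\end{equation}

Let $r\ge s$ be the two largest entries of $(y_i)_{i\in V_0}$, counted with multiplicity, and choose $o\in V_0$ with $y_o=r$. For $j\in V_0\setminus\{o\}$, take a tight pair $(i,j)$. One of the two top nodes differs from $i$, so
\[
\xi_ih_j\le\xi_ih(s)\le m\le\xi_ih_j+\varepsilon .
\]
Since $h'$ is moderate on $[m/2,a+1]$, it follows that $y_j\approx s$.

\vspace{.1cm}
\noindent\textbf{Case 1: some tight pair $(i,j)$ avoids $o$.} Then $\xi_ih_j\le\xi_ih(r)\le\xi_ih_j+\varepsilon$, so $r\approx s$. Summing \eqref{balance} gives $a\approx2a/(1+s^2)$, and hence $s\approx1$. Therefore
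\[
n+1\approx\sum_iy_i\approx\sum_jC_jh_j\approx a/2 ,
\]
which proves \eqref{goal}.

\vspace{.1cm}
\noindent\textbf{Case 2: every tight pair contains $o$.} Write $R=R_o$ and $C=C_o$. Summing over the other $n$ nodes of $V_0$ gives $\sum R_i\approx C$ and $\sum C_i\approx R$. Thus \eqref{res} and \eqref{balance} yield
\begin{equation}\label{star}
a\approx R+C,\quad r\approx Rh(s),\quad ns\approx Ch(r),\quad R\approx\frac{2C}{1+r^2},\quad C\approx\frac{2R}{1+s^2}.
\end{equation}
In particular, $R$ and $C$ are moderate, and $(1+r^2)(1+s^2)\approx4$. Hence $3-r^2\approx(1+r^2)s^2$ is positive and moderate. Solving \eqref{star} gives
\begin{equation}\label{solved}
s\approx\sqrt{\frac{3-r^2}{1+r^2}},\qquad R\approx\frac{4r}{3-r^2},\qquad C\approx\frac{2r(1+r^2)}{3-r^2},
\end{equation}
and then $a\approx\mathsf a(r)$ and $n\approx\mathsf n(r)$. On $(0,\sqrt3)$,
\[
0<(\log\mathsf a)'=\frac1r+\frac{2r}{3+r^2}+\frac{2r}{3-r^2}\le\frac3r+\frac r{1+r^2}+\frac{3r}{3-r^2}=(\log\mathsf n)' .
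\]
Therefore $|\log(\mathsf a(r)/a_n)|\le|\log(\mathsf n(r)/n)|\approx0$. This gives $a\approx a_n$ and completes the proof of \eqref{goal}.

\subsection{The Exceptional Weights}
Let $a=2n+2$ with $1\le n\le N-1$. Take a directed cycle on $n+1$ nodes with all weights $2$. Put $y_i=1$ and $\xi_i=1/(n+1)$ on the cycle, and zero elsewhere. Since $h(1)=h'(1)=1/2$, all left-hand sides in \eqref{res} vanish, so $\nu=0$.

Now let $a=a_n$ and $r=r_n\ge1$. Define $s,R,C$ by equality in \eqref{solved}. Then $s\le1$, and \eqref{star} holds with equality. Take a hub $o$ and $n$ leaves $j$, with
\[
S_{oj}=R/n,\quad S_{jo}=C/n,\quad y_o=r,\quad y_j=s,\quad \xi_o=1/h(s),\quad \xi_j=1/h(r),
\]
and set all other entries to zero. Then $y=Sh(y)$, and
\[
h'(r)C\xi_j=R/r=\xi_o,\qquad h'(s)(R/n)\xi_o=C/(ns)=\xi_j .
\]
The product $\xi_ih_j$ equals $1$ on every edge and is at most $1$ for all $i\ne j$. After normalizing $\xi$, all left-hand sides in \eqref{res} vanish again.

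Finally, $a_n=2(r+ns)$, and $(r+s)^2\le(1+r^2)(1+s^2)=4$. With $s\le1$, this gives $a_n\le2n+2$. The other bound follows from $\mathsf a^3/\mathsf n^2=2(r+3/r)^3/(1+r^2)\le64$ on $[1,\sqrt3)$. \hfill$\square$

\section{Proof of Theorem~\ref{thm}}\label{app:thm}
\subsection{Implications of A\ref{a1} to A\ref{a4}}
The sequence $\F_x^j(u)$ decreases to a fixed point $\bar y(x)$. If $y\in\cZ$ and $y\preceq\F_x(y)$, then $y\preceq\F_x^j(y)\preceq\F_x^j(u)$ for all $j$. Hence
\begin{equation}\label{sub}
y\preceq\F_x(y)\quad\Longrightarrow\quad y\preceq\bar y(x).
\end{equation}
So $\bar y(x)$ is the greatest fixed point, and $\cL(x)=\Phi(S;\bar y(x))+\rho t$.

Call $z$ a \emph{probe} for $x$ if $z=\F_x^j(u)$ for some $j$ and $\|z-\F_x(z)\|\le\eta$. A probe satisfies $z\succeq\bar y(x)$ and $0\preceq z-\F_x(z)\preceq\eta e$. In the next two lemmas, $z$ is a probe for $x=(S,t)$, and $A=\J_y\F(z;S)$. Note that $\rho\ge4$ and $\kappa\ge20\chi$.

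\begin{Lemma}\label{lem:slack}
If \eqref{test} fails and $x'=(S,t+3\eta)\in\cX$, then $\cL(x')\le\cL(x)-\eta$.
\end{Lemma}
\begin{proof}
We have $\F_{x'}(z)-z\succeq2\eta e$. By \eqref{sub}, $d:=\bar y(x')-z\succeq0$. Taylor's formula gives
\[
d=\F_{x'}(z+d)-z\succeq Ad-\tfrac L2\|d\|^2e+2\eta e .
\]
Suppose that $\|d\|\le\kappa\eta$. Then $d\succeq Ad+\eta e$. Iterating this and using the positivity of $A$, we get $\kappa\eta e\succeq d\succeq\eta\sum_{j\le\tau}A^je$, so \eqref{test} would hold. Hence $\|d\|>\kappa\eta$.

Next, $\Y(\bar y(x');S)=(t+3\eta)e\succeq0$, and this vector differs from $\Y(z;S)$ by at most $3\eta$ in norm. By A\ref{a4},
\[
\Phi(S;z)-\Phi(S;\bar y(x'))\ge(\kappa/\chi-3)\eta=(5\rho-3)\eta .
\]
Since $\Phi(S;z)\le\Phi(S;\bar y(x))$, we conclude that $\cL(x')\le\cL(x)-(2\rho-3)\eta$.
\end{proof}

When \eqref{test} holds, put $p=\sum_{j<\tau}A^je$. Then $e\preceq p\preceq\kappa e$, so $\|\cdot\|_p\le\|\cdot\|\le\kappa\|\cdot\|_p$. Define
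\[
\cU=\{x'\in\cX:|x'-x|\le\eta/L\},\qquad \cB=\{y\in\cZ:\|y-z\|_p\le8\eta\}.
\]

\begin{Lemma}\label{lem:branch}
If \eqref{test} holds, the following statements are true.
\begin{enumerate}[label=(S\arabic*)]
\item Every average $A'$ of Jacobians $\J_y\F$ over $\cU\times\cB$ satisfies $\|A'\|_p\le1-1/(4\kappa)$ and $\|(I-A')^{-1}\|\le4\kappa$.
\item For $x'\in\cU$, the map $\F_{x'}$ sends $\cB$ into itself and has a unique fixed point $y^\circ(x')\in\cB$. The map $y^\circ$ is $(M-1)$-Lipschitz. Moreover, $y^\circ(x)=\bar y(x)$ and $\|\bar y(x)-z\|_p\le4\eta$.
\item On $\cU\times\cB$, the adjoint $v(x',y):=-(I-\J_y\F^\top)^{-1}\nabla_y\Phi$ lies in $\cK^*$, has norm at most $M-1$, and is $M(M-1)$-Lipschitz. The function $\cL^\circ(x'):=\Phi(S';y^\circ(x'))+\rho t'$ is smooth on $\cU$, and its gradient $g(x',y^\circ(x'),v(x',y^\circ(x')))$ is $LM^3$-Lipschitz.
\item For $x'\in\cU$, either $\bar y(x')=y^\circ(x')$ or $\cL(x')\le\cL^\circ(x')-\eta$. The first alternative holds for all $x'$ near $x$.
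\end{enumerate}
\end{Lemma}
\begin{proof}
\underline{(S1).} For $0\le i\le\tau$, the test gives $A^ie\preceq\kappa e$, and hence $A^\tau e\preceq\kappa A^{\tau-i}e$. Summing over $i$ gives $(\tau+1)A^\tau e\preceq\kappa^2e$. Since $\tau\ge2\kappa^2$,
\[
Ap=p-e+A^\tau e\preceq p-e/2 .
\]
Also $\|A'-A\|\le\eta+8L\kappa\eta\le1/(4\kappa)$. Therefore
\begin{equation}\label{lyap}
A'p\preceq p-e/4\preceq(1-1/(4\kappa))\,p .
\end{equation}
As $A'$ is positive, this proves the first bound. The Neumann series shows that $(I-A')^{-1}$ is positive. Applying it to $(I-A')p\succeq e/4$ gives $(I-A')^{-1}e\preceq4p\preceq4\kappa e$.

\underline{(S2).} Let $y\in\cZ$ with $\|y-z\|_p\le r\le8\eta$. By \eqref{lyap} and the mean value formula,
\[
\pm(\F_{x'}(y)-z)\preceq r(p-e/4)+\|\F_{x'}(z)-z\|\,e .
\]
The last norm is at most $2\eta$ on $\cU$, and at most $\eta$ for $x'=x$. So $\cB$ is invariant, and for $x'=x$ the ball of radius $4\eta$ is invariant too. By (S1), the contraction principle gives $y^\circ(x')$ and $\|y^\circ(x)-z\|_p\le4\eta$.

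Since $y^\circ(x)\preceq\bar y(x)\preceq z$, the point $\bar y(x)$ lies in $\cB$, and so it equals $y^\circ(x)$. For $y_i=y^\circ(x_i)$ there is an averaged Jacobian $A'$ with $(I-A')(y_1-y_2)=\F_{x_1}(y_2)-\F_{x_2}(y_2)$. This gives the Lipschitz constant $4\kappa L=M-1$.

\underline{(S3).} The Neumann series and A\ref{a3} give $v\in\cK^*$, and (S1) gives $\|v\|_*\le4\kappa L$. At two points of $\cU\times\cB$, with Jacobians $A_i$ and with $w_i=-\nabla_y\Phi$,
\[
v_1-v_2=(I-A_1^\top)^{-1}\big(w_1-w_2+(A_1-A_2)^\top v_2\big).
\]
This gives the Lipschitz constant $4\kappa LM$. The smoothness of $\cL^\circ$ and the gradient formula follow from the implicit function theorem and the continuity of $y^\circ$. For any vectors $v_1,v_2$ with $\|v_2\|_*\le M-1$,
\begin{equation}\label{glip}
|g(x_1,y_1,v_1)-g(x_2,y_2,v_2)|\le LM\big(|x_1-x_2|+\|y_1-y_2\|\big)+L\|v_1-v_2\|_* .
\end{equation}
Along the branch this is at most $(LM^2+LM^2(M-1))|x_1-x_2|=LM^3|x_1-x_2|$.

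\underline{(S4).} Let $d=\bar y(x')-y^\circ(x')\succeq0$, and let $A'$ be the Jacobian at $y^\circ(x')$. Both points are fixed by $\F_{x'}$, so $\|(I-A')d\|\le\frac L2\|d\|^2$. By (S1), either $d=0$ or $\|d\|\ge1/(2\kappa L)$. In the second case, the two points have the same value of $\Y$, and A\ref{a4} gives
\[
\cL^\circ(x')-\cL(x')\ge1/(2\kappa L\chi)\ge\eta .
\]
Now let $x'\to x$. Every limit point of $\bar y(x')$ is a fixed point of $\F_x$ that dominates $\lim y^\circ(x')=\bar y(x)$, so it equals $\bar y(x)$. Thus $d\to0$, which forces $d=0$ near $x$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm}}
We first bound the tracking error. Put $\theta:=\kappa(1-1/(4\kappa))^\tau$, so that $\theta\le1/(5LM)<1/400$. At a gradient step $k$, we apply Lemma~\ref{lem:branch} at $x^k$ and write
\begin{gather*}
\bar y^k=\bar y(x^k),\qquad \bar v^k=v(x^k,\bar y^k),\qquad g^k=g(x^k,y^{k+1},v^{k+1}),\\
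d_k=|x^{k+1}-x^k|/\gamma,\qquad b_k=L\big(M^2\|y^{k+1}-\bar y^k\|+\|v^{k+1}-\bar v^k\|_*\big),\qquad s_k=d_k^2+b_k^2 .
\end{gather*}
At a slack step we put $s_k=0$.

Consider a gradient step. By (S4), $\cL$ is smooth at $x^k$, and \eqref{glip} gives $|g^k-\nabla\cL(x^k)|\le b_k$. If $y^k\notin\cB$, then $\|y^k-\bar y^k\|_p>4\eta\ge\|z-\bar y^k\|_p$. So $\hat y\in\cB$ is never farther from $\bar y^k$ than $y^k$ is, in the norm $\|\cdot\|_p$. By (S1) and (S2), $y^{k+1}\in\cB$ and
\begin{equation}\label{ytrack}
\|y^{k+1}-\bar y^k\|\le\theta\min\{12\eta,\ \|y^k-\bar y^k\|\}.
\end{equation}
With $\tilde v=v(x^k,y^{k+1})$, (S1) also gives $\|v^{k+1}-\tilde v\|_*\le\theta\|v^k-\tilde v\|_*$. Induction then shows that $\|v^k\|_*\le2M$ for all $k$. Since $\|\tilde v-\bar v^k\|_*\le M^2\|y^{k+1}-\bar y^k\|$, we obtain
\begin{equation}\label{btrack}
b_k\le L\big(3M^2\|y^{k+1}-\bar y^k\|+\theta\|v^k-\bar v^k\|_*\big)\le L\theta(36M^2\eta+3M)\le1 ,
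\end{equation}
where we used $36M\eta\le5/\kappa\le1$. Furthermore, $|g^k|\le L+\rho+2LM\le3LM$. Hence
\[
|x^{k+1}-x^k|\le\frac3{8M^2}\le\frac{3}{128\kappa^2L^2}\le\frac\eta L ,
\]
that is, $x^{k+1}\in\cU$.

Call iteration $k$ a \emph{switch} if it is a slack step, or a gradient step with $\bar y(x^{k+1})\ne y^\circ(x^{k+1})$. Suppose that $k\geq1$ is a gradient step and $k-1$ is not a switch. Then $\bar y^{k-1}$ and $\bar y^k$ lie on the branch constructed at $x^{k-1}$. By (S2) and (S3),
\[
L\big(M^2\|\bar y^k-\bar y^{k-1}\|+\|\bar v^k-\bar v^{k-1}\|_*\big)\le2LM^3\gamma d_{k-1}\le d_{k-1}.
\]
Together with \eqref{ytrack} and the first inequality in \eqref{btrack}, this gives $b_k\le3\theta(b_{k-1}+d_{k-1})$. Hence
\begin{equation}\label{warm}
\tfrac32b_k^2\le27\theta^2s_{k-1}\le\tfrac14s_{k-1}.
\end{equation}

\noindent\underline{\textbf{Part (a).}} The projection gives $\langle g^k,x^{k+1}-x^k\rangle\le-\gamma d_k^2$. By (S3) and $\gamma LM^3\le1/8$,
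\[
\cL^\circ(x^{k+1})-\cL(x^k)\le-\gamma d_k^2+\gamma b_kd_k+\tfrac\gamma{16}d_k^2\le-\tfrac\gamma2s_k+\tfrac{3\gamma}2b_k^2 .
\]
By Lemma~\ref{lem:slack} and (S4), each switch lowers $\cL$ by a further $\eta$. Let $n_K$ count the switches among the first $K$ iterations. We use $b_k\le1$ at $k=0$ and directly after a switch, and \eqref{warm} otherwise. Summing, we get
\[
\cL(x^K)\le\cL(x^0)-\frac\gamma4\sum_{k<K}s_k-\eta n_K+\frac{3\gamma}2(n_K+1).
\]
Since $t^0=0$ and $\gamma\le\eta/2$, it follows that for every $K$,
\begin{equation}\label{master}
\rho t^K+\frac\gamma4\Big(n_K+\sum_{k<K}s_k\Big)\le\Delta .
\end{equation}
In particular, $t^K\le\Delta/\rho\le1/4$. A slack step at iteration $K$ therefore stays in $\cX$, which justifies the use of Lemma~\ref{lem:slack} by induction on $K$.

The projection onto $\cX$ is nonexpansive and acts separately on $S$ and $t$. Thus, at every gradient step,
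\begin{equation}\label{gbound}
\G_\gamma(S^k;t^k)\le(d_k+b_k)^2\le2s_k .
\end{equation}
By \eqref{master}, these quantities sum to at most $8\Delta/\gamma$, and there are at most $4\Delta/\gamma$ slack steps. For $K\ge16\Delta/\gamma$, at least $K/2$ of the first $K$ iterations are gradient steps. This proves (a).

\vspace{.1cm}
\noindent\underline{\textbf{Part (b).}} We claim that a gradient step with $d_k\le1$ has $t^{k+1}=0$. Suppose that $t^{k+1}>0$. Then the $t$-component of $g^k$ is at most $(t^k-t^{k+1})/\gamma\le1$. Since $b_k\le1$, we obtain
\[
\langle\bar v^k,e\rangle\ge\rho-2\ge\rho/2 .
\]
We evaluate the three terms of \eqref{margin} at $S^k$, $\bar y^k$, and $\xi=\bar v^k/\langle\bar v^k,e\rangle\in\cK^*$. The first equals $t^k\le\Delta/\rho$. The second is at most $2L/\rho$, because $\J_y\Y^\top\bar v^k=-\nabla_y\Phi$.

For the third, let $S'\in\cS$. The optimality condition of the projection gives
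\[
\langle\nabla_S\Phi-\J_S\F^\top\bar v^k,\ S'-S^{k+1}\rangle\ge-(d_k+b_k)D\ge-2D,
\]
with the derivatives taken at $(S^k,\bar y^k)$. Consequently,
\[
\langle\bar v^k,\J_S\F[S'-S^k]\rangle\le(L+2)D+LM\gamma\le3LD+1 ,
\]
and the third term is at most $(6LD+2)/\rho$. All three terms are strictly smaller than $(\Delta+6L(1+D))/\rho\le\nu$. This contradicts the definition of $\nu$ and proves the claim.

By \eqref{master}, at most $4\Delta/\gamma$ iterations are slack steps or have $d_k>1$. So $t^k>0$ for at most $4\Delta/\gamma$ indices, and all but $8\Delta/\gamma$ iterations are gradient steps with $t^k=0$. At least $K/2$ of these occur among the first $K$ iterations. Averaging \eqref{gbound} over them gives the rate.

Finally, \eqref{master} and \eqref{gbound} now give $\G_\gamma(S^k)\to0$. Let $x^k\to x^\star=(S^\star,0)$ along a subsequence. The sweep lengths are bounded, so we may assume that they all equal some $j$. The probes then converge to $z^\star=\F_{x^\star}^j(u)$. The residual bound and \eqref{test} are closed conditions, so $z^\star$ is a probe for $x^\star$ that passes the test. By Lemma~\ref{lem:branch}, $\ell$ is smooth near $S^\star$, and $\G_\gamma(S^\star)=0$ by continuity. The bound on the spectral radius follows from (S1) and (S2). \hfill$\square$

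\section{Proofs of Propositions~\ref{prop:contr} and~\ref{prop:gene}}\label{app:props}
\subsection{Proof of Proposition~\ref{prop:contr}}
Let $|\cdot|_\circ$ be the given norm. Fix $y_0\in\cY$, and put $\bar r=(1+\max_S|\F(y_0;S)-y_0|_\circ)/(1-q)$. Define
\begin{gather*}
\cK=\{(d,s):|d|_\circ\le s\},\qquad e=(0,1),\\
\cZ=\{(y,r):\ y\in\cY,\ r\ge0,\ |y-y_0|_\circ+r\le\bar r\}.
\end{gather*}
Then $\|(d,s)\|=|d|_\circ+|s|$. The set $\cZ$ is convex and compact, with greatest element $(y_0,\bar r)$. Let $\Lambda$ bound the norm dual to $|\cdot|_\circ$ of $\nabla_y\Phi$ on $\cS\times\cZ$, and set
\[
\widetilde\F(y,r;S)=(\F(y;S),\,qr),\qquad \widetilde\Phi(S;y,r)=\Phi(S;y)-\Lambda r .
\]
Assumption A\ref{a1} is clear. For $(y,r)\in\cZ$ and $t\in[0,1]$,
\[
|\F(y;S)-y_0|_\circ+qr+t\le q\bar r+|\F(y_0;S)-y_0|_\circ+1\le\bar r ,
\]
which gives A\ref{a2}.

We have $|\J_y\F\,d|_\circ\le q|d|_\circ$ in the interior of $\cY$, and by continuity on all of $\cY$. So the Jacobian of $\widetilde\F$ in $(y,r)$ is positive and has norm at most $q$. For $(d,s)\in\cK$, we have $\Lambda s-\langle\nabla_y\Phi,d\rangle\ge0$. This gives A\ref{a3}.

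Since $\widetilde\F$ is a $q$-contraction in $\|\cdot\|$ and $\widetilde\Phi$ is nonincreasing, A\ref{a4} holds with $\chi=1/(1-q)$. The second term in \eqref{margin} is at least $(1-q)\|\xi\|_*=1-q$. Finally, $\widetilde\F(\cdot;S)$ has a unique fixed point in $\cZ$. It equals $(y^\star(S),0)$, where $y^\star(S)$ is the fixed point of $\F(\cdot;S)$. Hence $\ell$ is unchanged. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:gene}}
Here $\|\cdot\|=\|\cdot\|_\infty$. Assumptions A\ref{a1}--A\ref{a3} follow from $0\le Sh(y)\le a\one$, from $h'\ge0$ on $\RR_+$, and from the monotonicity of the sigmoid.

For A\ref{a4}, let $d=y'-y\ge0$ with $Sh(y')\le y'$. Put
\[
\phi=\Phi(S;y)-\Phi(S;y'),\qquad W=a\phi/\omega+\|\Y(y';S)-\Y(y;S)\| .
\]
Let $\zeta$ be the maximum of $d_j/y_j'$ over the nodes with $y_j\ge2$, and let $\zeta=0$ if there are none.

The function $\lambda/(1+\exp(-\sigma y))$ has slope at least $\omega$ on $[0,3]$. Hence, for $y_j<2$,
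\[
h(y_j')-h(y_j)\le\min\{d_j,1\}\le\phi/\omega .
\]
For $y_j\ge2$,
\[
h(y_j')-h(y_j)=h(y_j')\,\frac{d_j(y_j'+y_j)}{(y_j')^2(1+y_j^2)}\le\frac\zeta2\,h(y_j').
\]
Substituting both bounds into $d=S(h(y')-h(y))+\Y(y';S)-\Y(y;S)$ gives
\[
d_i\le\zeta y_i'/2+W\qquad\text{for all }i .
\]
At a node attaining $\zeta$ we have $y_i'\ge2$, so $\zeta\le W$. Since $y_i'\le a+1$ for all $i$, it follows that $\|d\|\le(a+2)W$. This is A\ref{a4} with the stated $\chi$. \hfill$\square$

\end{document}
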